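\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{\large\textbf{Fidelity Estimation with Local Pauli Measurements:\\ A Short Proof by Least Squares}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A laboratory limited to single-qubit measurements still needs to know how close its state is to a target. Sun, Waite, Bremner, and Ferrie (2025) bounded the number of local Pauli measurements needed to estimate $M$ fidelities, subject to a condition on the bias, in terms of the mixing times of Markov chains induced by the targets. We give a one-page proof of their main theorem, with the same constant. It rests on one observation: the infidelity, one minus the mean of the estimator, and the Dirichlet form of the chain are residuals of the same least-squares fit over three nested partitions of the hypercube. No measurement observable is constructed or diagonalized. The only outside tools are Rayleigh's principle and Hoeffding's inequality. The proof covers every number $k$ of randomly measured qubits, which closes a gap in the original argument for $k\ge2$. Separately, we show that the bias condition cannot be removed, even for product targets and adaptive Pauli measurements.
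\end{abstract}

\tableofcontents

\section{Introduction}
Fidelity with a target state is the usual measure of how well a quantum device has prepared that state. Projecting onto the target measures it directly, but can be as hard as the preparation itself. One therefore wants estimators built from single-qubit Pauli measurements, with guarantees that are easy to check.

\paragraph{Prior work.}
Direct fidelity estimation~\cite{FL} and Pauli classical shadows~\cite{HKP,ADLY} apply to every $n$-qubit target, at a worst-case cost exponential in $n$. Huang, Preskill, and Soleimanifar~\cite{HPS} introduced a cheaper statistic, the shadow overlap. They write its mean as $\Tr(L\rho)$, show that $L$ is similar to the transition matrix $P$ of a Markov chain induced by the target, and expand $\rho$ in the eigenbasis of $L$. Li~\cite{Li} proposed a variant that uses the target's whole conditional state on $k$ qubits, and showed that its observable is an average of projectors fixing the target; see also Niroula et al.~\cite{Niroula}.

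Sun, Waite, Bremner, and Ferrie~\cite{SWBF} analyze the conditional-state statistic as a biased estimator of the fidelity. Their main theorem~\cite[Theorem 2.1]{SWBF} is the subject of this paper. Its proof imports the similarity of $L$ and $P$ from~\cite[Appendix C]{HPS} and bounds the bias spectrally. It then controls the sampling error with H\"older's inequality, Chebyshev's inequality, and a Chernoff bound for a median of means.

The work closest to our argument is that of Coladangelo, Li, and Slote~\cite[Section 2.5 and Appendix C]{CLS}. For $k=1$, they divide the amplitudes of the lab state by those of the target, and express the rejection probability of the test of~\cite{HPS} as the Dirichlet form of this ratio. We use the same substitution. Our monotonicity step is a form of the classical fact that conditioning reduces variance on average.

\paragraph{Contributions.}
The estimator and the sample bound come from the works above. We add the following.
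\begin{itemize}
\item \textbf{A short proof}: Both sides of the bias bound follow from the fact that a least-squares fit improves when the partition is refined. This replaces the observable, the similarity transformation, and the eigenbasis expansion.
\item \textbf{Every $k$ and every target}: For $k\ge2$, the similarity quoted in~\cite{SWBF} does not hold for the estimator defined there. Our proof does not need it, and it allows vanishing amplitudes.
\item \textbf{Necessity of a bias condition}: We show that the theorem becomes false if its condition on the bias is dropped. This is not used in the main proof.
\end{itemize}

\subparagraph{Outline.}
Section~\ref{sec:main} states the results. Section~\ref{sec:procedure} defines the estimator and the chain, and Section~\ref{sec:discussion} compares our proof with earlier ones. Appendix~\ref{app:proof} contains the whole proof of the main theorem. Appendix~\ref{app:bias} treats the bias condition.

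\section{Main Results}
\label{sec:main}
Fix $1\le k\le n$. The estimator is given in Protocol~1 of Section~\ref{sec:procedure}. As in~\cite{SWBF}, the \emph{mixing time} $\tau$ of a target is the inverse spectral gap of the chain in Equation~\eqref{eq:chain}.

\begin{theorem}[Sample Complexity]
\label{thm:main}
Consider $n$-qubit pure targets $\ket{\psi_1},\dots,\ket{\psi_M}$ with finite mixing times $\tau_1,\dots,\tau_M$, and any state $\rho$. Put $F_i=\bra{\psi_i}\rho\ket{\psi_i}$. Let $\epsilon>0$, $0<\delta<1$, and $0<c_b<\min_i\tau_i$. Run Protocol~1 on
\begin{equation}
\label{eq:T}
T\ \ge\ 2^{2k+1}\,\frac{\max_i\tau_i^2}{(c_b\epsilon)^2}\,\ln\frac{2M}{\delta}
\end{equation}
copies of $\rho$, obtaining estimates $\hat F_i$ with biases $b_i=\E[\hat F_i]-F_i$. Then:
\begin{enumerate}
\item[(a)] $0\le b_i\le(1-1/\tau_i)(1-F_i)$ for every $i$.
\item[(b)] With probability at least $1-\delta$, we have $|\hat F_i-F_i-b_i|\le c_b\epsilon/\tau_i$ for every $i$.
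\end{enumerate}
In particular, suppose that $c_b$ accounts for the bias, meaning that
\begin{equation}
\label{eq:condition}
b_i\le\Big(1-\frac{c_b}{\tau_i}\Big)\epsilon\qquad\text{for every } i.
\end{equation}
Then, with probability at least $1-\delta$, all $M$ estimates have additive error at most $\epsilon$.
\end{theorem}

This contains Theorem~2.1 of~\cite{SWBF}. The statement there says only that $c_b$ ``accounts for the bias'', and the paragraph after it supplies the bound~\eqref{eq:condition}. The proof in~\cite[Appendix A.1]{SWBF} assumes the state-independent condition
\begin{equation}
\label{eq:uniform}
1-\frac1{\tau_i}\le\Big(1-\frac{c_b}{\tau_i}\Big)\epsilon ,
\end{equation}
which implies~\eqref{eq:condition} by part~(a). Both versions are therefore covered, and~\eqref{eq:T} is the explicit bound given in that appendix. A polynomial bound on the $\tau_i$ is needed only to make $T$ polynomial.

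The next two results explain why we use~\eqref{eq:condition}.

\begin{prop}[Range of the State-Independent Condition]
\label{prop:uniform}
If a target is not a computational basis state, then $\tau\ge n/k$. For such a target, condition~\eqref{eq:uniform} forces $\epsilon>1-k/n$.
\end{prop}

For $k\le n/2$, the constant guess $1/2$ already achieves this accuracy. The version with~\eqref{eq:condition} is thus the informative one. One might instead hope to treat $c_b$ as a free constant and assume nothing about the bias. That statement is false, whatever estimator is used.

\begin{theorem}[Necessity of a Bias Condition]
\label{thm:lower}
The target $\ket\psi=2^{-n/2}\big(\ket0+e^{i\pi/4}\ket1\big)^{\otimes n}$ has $\tau\le n$ for every $k$. Fix $0<\epsilon<1/2$. Suppose a procedure measures $T$ copies of $\rho$ qubit by qubit in Pauli bases, possibly adaptively, and for every $\rho$ estimates $\bra\psi\rho\ket\psi$ within $\epsilon$ with probability at least $2/3$. Then $T$ grows faster than every polynomial in $n$.
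\end{theorem}

\section{The Estimator and Its Guarantees}
\label{sec:procedure}

\begin{center}
\begin{tabular}{p{0.95\textwidth}}
\hline
\textbf{Protocol 1. Shadow overlap with $k$ random Pauli bases}\\ \hline
\textbf{Inputs:} $T$ copies of $\rho$, and query access to the amplitudes $\psi(x)=\langle x\vert\psi\rangle$.\\
\textbf{Output:} An estimate $\hat F$ of $F=\bra\psi\rho\ket\psi$.\\
\textbf{Procedure:} Carry out steps 1--3 independently on each copy.
\begin{enumerate}
\item \textbf{Measure.} Draw a uniform set $A\subseteq[n]$ of size $k$. Measure the qubits outside $A$ in the $Z$ basis, with result $z$. Measure each $j\in A$ in an independent uniform Pauli basis, and let $\ket{s_j}$ be the eigenstate observed.
\item \textbf{Query.} Let $\ket{\Psi_{A,z}}$ be the normalization of $(I_A\otimes\bra z)\ket\psi$, or zero if that vector vanishes.
\item \textbf{Score.} Record $\omega=\bra{\Psi_{A,z}}\bigotimes_{j\in A}\big(3\ket{s_j}\bra{s_j}-I\big)\ket{\Psi_{A,z}}$.
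\item \textbf{Average.} Return the mean $\hat F$ of the $T$ scores.
\end{enumerate}\\ \hline
\end{tabular}
\end{center}

\paragraph{Procedure.}
This is Protocol~1 of~\cite{SWBF} with a single batch. Step~1 does not involve the target, so one data set serves all $M$ targets.

\paragraph{Analysis.}
Let $\pi(x)=|\psi(x)|^2$, and let $V\subseteq\{0,1\}^n$ be its support. An \emph{edge} is an unordered pair of strings at Hamming distance between $1$ and $k$. Each string lies on $N=\sum_{r=1}^k\binom nr$ edges. From $x\in V$, the induced chain crosses the edge $\{x,y\}$ with probability
\begin{equation}
\label{eq:chain}
P(x,y)=\frac1N\cdot\frac{\pi(y)}{\pi(x)+\pi(y)},
\end{equation}
and it stays at $x$ with the remaining probability. It never leaves $V$ and is reversible with respect to $\pi$. We set $\tau=1/(1-\lambda_1)$, where $\lambda_1$ is its second largest eigenvalue, and $\tau=1$ if $|V|=1$.\footnote{Extending $P$ to strings outside $V$ gives a block triangular matrix and cannot decrease $\tau$. The proof of Theorem~\ref{thm:main} remains valid for any larger value of $\tau$.}

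For $f:V\to\mathbb C$, the variance and the Dirichlet form are
\[
\Var(f)=\min_{c\in\mathbb C}\sum_{x\in V}\pi(x)|f(x)-c|^2,
\qquad
\mathcal E(f)=\frac1N\sum_{\text{edges }\{x,y\}\subseteq V}\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}\,|f(x)-f(y)|^2 .
\]
Rayleigh's principle~\cite[Section 13.2]{LP} gives the usual equivalent definition of the gap,
\begin{equation}
\label{eq:rayleigh}
\frac1\tau=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\Var(f)} .
\end{equation}
Complex $f$ are allowed because both forms split into real and imaginary parts. Theorem~\ref{thm:main} follows from Hoeffding's inequality and one lemma.

\begin{lemma}[Bias]
\label{lem:bias}
For every state $\rho$ and every target, $\ 1-F\ \ge\ 1-\E[\omega]\ \ge\ (1-F)/\tau$.
\end{lemma}

To prove it, we fit the lab state by multiples of the target. With one coefficient for the whole hypercube, the residual is $1-F$. With one coefficient per $k$-dimensional subcube, it averages to $1-\E[\omega]$. With one coefficient per edge, it averages to a Dirichlet form, apart from the mass outside $V$. Each fit has at least the freedom of the one before.

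\section{Discussion}
\label{sec:discussion}
The proofs in~\cite{HPS,SWBF} rest on an exact correspondence between the estimator and the chain. Only an inequality is needed, and nested partitions supply it. For $k=1$ the subcubes are the edges, and we recover the identity of~\cite{CLS}. The partitions also give the other side of the bias bound, all larger $k$, and targets without full support, in the same computation.

For $k\ge2$ the exact correspondence is in fact unavailable. Take a target of full support. The observable $L$ of Protocol~1 is an average of projectors of rank $2^{n-k}$, so $\Tr L=2^{n-k}$. On each of the $N2^{n-1}$ edges we have $P(x,y)+P(y,x)=1/N$, so $\Tr P=2^{n-1}$. The two matrices are therefore not similar. The result of~\cite{HPS} is unaffected, because their multi-qubit protocol uses a different score, built from pairs of strings. Lemma~\ref{lem:bias} shows that the bias bound claimed in~\cite{SWBF} is nevertheless correct.

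Condition~\eqref{eq:condition} is best read as a promise about the noise. For white noise, $\rho=(1-p)\ket\psi\bra\psi+pI/2^n$, the bias is at most $p\Tr L/2^n\le 2^{-k}$ for every $p\in[0,1]$. With no promise at all, parts (a) and (b) still give the simultaneous confidence intervals
\[
1-\tau_i(1-\hat F_i)-c_b\epsilon\ \le\ F_i\ \le\ \hat F_i+c_b\epsilon/\tau_i .
\]
Tests that use further bases remove the loss of a factor $\tau$ in certification for almost all targets~\cite{CLSW,CLS,Du}. We do not address the other results of~\cite{SWBF}, including their bounds on $\tau$ for particular families of states.

\appendix

\section{Bias and Sample Complexity}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Both $F$ and $\E[\omega]$ are linear in $\rho$, so we may take $\rho=\ket v\bra v$. For a partition $\mathcal B$ of $\{0,1\}^n$, define the residual
\begin{equation}
\label{eq:D}
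D(\mathcal B)\ =\ \sum_{B\in\mathcal B}\ \min_{c\in\mathbb C}\ \sum_{x\in B}|v(x)-c\,\psi(x)|^2\ =\ 1-\sum_{B\in\mathcal B}|\langle\psi_B\vert v\rangle|^2 .
\end{equation}
Here $\psi_B$ is the normalized restriction of $\psi$ to $B$, or zero if that restriction vanishes. The second equality is Pythagoras' theorem. Refining $\mathcal B$ cannot increase $D$, since each new block may keep its old coefficient.

Draw $S$ uniformly from the $N$ nonempty subsets of $[n]$ of size at most $k$. Then draw a uniform $A\supseteq S$ of size $k$. By symmetry $A$ is uniform, as in the protocol. Let $\mathcal W$ be the partition with one block. Let $\mathcal C_A$ be the partition into subcubes on which the bits outside $A$ are fixed. Let $\mathcal P_S$ be the partition into pairs of strings that differ exactly on $S$. Each refines the previous one, so
\begin{equation}
\label{eq:nested}
D(\mathcal W)\ \ge\ \E\,D(\mathcal C_A)\ \ge\ \E\,D(\mathcal P_S).
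\end{equation}
The first term is $1-F$ by~\eqref{eq:D}. We evaluate the other two.

\emph{Subcubes.} Put $\ket{v_z}=(I_A\otimes\bra z)\ket v$ and $\ket s=\bigotimes_{j\in A}\ket{s_j}$. Given $A$, the outcome $(z,s)$ has probability $3^{-k}|\langle s\vert v_z\rangle|^2$. Every $2\times2$ matrix $\sigma$ satisfies the classical shadow identity~\cite{HKP}
\[
\sum_{u}\tfrac13\bra u\sigma\ket u\,\big(3\ket u\bra u-I\big)=\sigma ,
\]
where $u$ runs over the six Pauli eigenstates, as one checks on $\sigma=I,X,Y,Z$. Applying its $k$-th tensor power to $\ket{v_z}\bra{v_z}$ gives
\[
\E[\omega\mid A]=\sum_z|\langle\Psi_{A,z}\vert v_z\rangle|^2=1-D(\mathcal C_A).
\]

\emph{Pairs.} Put $f=v/\psi$ on $V$. In~\eqref{eq:D}, a string $x\in V$ contributes $\pi(x)|f(x)-c|^2$. The strings outside $V$ contribute $m=\sum_{x\notin V}|v(x)|^2$ in total, whatever the coefficients. In particular $D(\mathcal W)=m+\Var(f)$. If a pair has only one string in $V$, that string is fitted exactly. If it has two, the best $c$ is the $\pi$-weighted mean of $f(x)$ and $f(y)$, which leaves
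\[
\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}\,|f(x)-f(y)|^2 .
\]
Every edge belongs to exactly one $\mathcal P_S$, so $\E\,D(\mathcal P_S)=m+\mathcal E(f)$.

Thus~\eqref{eq:nested} reads
\[
m+\Var(f)\ =\ 1-F\ \ge\ 1-\E[\omega]\ \ge\ m+\mathcal E(f).
\]
Up to scale, every $f$ arises from some $v$. Comparing the two ends therefore shows that $\tau\ge1$. By~\eqref{eq:rayleigh}, the right end is then at least $(m+\Var(f))/\tau=(1-F)/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:bias} rearranged. Each factor $3\ket{s_j}\bra{s_j}-I$ has eigenvalues $2$ and $-1$, so $|\omega|\le2^k$. By Hoeffding's inequality~\cite{Hoeffding}, the mean of $T$ independent variables in $[-a,a]$ deviates from its expectation by more than $\eta$ with probability at most $2e^{-T\eta^2/(2a^2)}$. For $a=2^k$ and $\eta=c_b\epsilon/\tau_i$, this is at most $\delta/M$ by~\eqref{eq:T}. A union bound over $i$ gives (b). On that event $|\hat F_i-F_i|\le b_i+c_b\epsilon/\tau_i$, which is at most $\epsilon$ under~\eqref{eq:condition}.
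\end{proof}

\section{The Role of the Bias Condition}
\label{app:bias}

\subsection{A Lower Bound on the Mixing Time}
Related limits on the robustness of conditional tests appear in~\cite[Proposition 1 and Appendix A]{CLSW}.

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Choose a bit $j$ that is not constant on $V$, and take $\ket v=Z_j\ket\psi$, so that $F<1$. If $j\notin A$, then $v=\pm\psi$ on each subcube, and $D(\mathcal C_A)=0$. The event $j\in A$ has probability $k/n$, and on it $D(\mathcal C_A)\le1-F$. Lemma~\ref{lem:bias} gives
\[
\frac{1-F}{\tau}\le1-\E[\omega]\le\frac kn(1-F).
\]
Hence $\tau\ge n/k$, and~\eqref{eq:uniform} implies $\epsilon>1-1/\tau\ge1-k/n$.
\end{proof}

\subsection{A Fast-Mixing Target with No Efficient Pauli Estimator}
For dephased versions of the target in Theorem~\ref{thm:lower}, fidelity estimation becomes population recovery under bit-flip noise. De, O'Donnell, and Servedio~\cite{DOS} and Polyanskiy, Suresh, and Wu~\cite{PSW} proved sharp superpolynomial bounds for that classical problem. We give a direct proof of what we need, using the standard method of two mixtures with matching moments.

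\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Mixing time.} Here $\pi$ is uniform. The characters $(-1)^{\sum_{j\in J}x_j}$ form an eigenbasis of $P$, with eigenvalues $1-\Pr[\,|S\cap J|\text{ is odd}\,]$, where $S$ is as in Appendix~\ref{app:proof}. Let $j\in J$. For each $S\ni j$, exactly one of $S$ and $S\setminus\{j\}$ meets $J$ in an odd number of elements, and these pairs of sets are disjoint. So $\Pr[\,|S\cap J|\text{ is odd}\,]\ge\Pr[j\in S]\ge1/n$, which gives $\tau\le n$.

\emph{Reduction to classical samples.} For $p\in[0,1]$ let
\[
\sigma_p=\frac12\Big(I+(1-2p)\frac{X+Y}{\sqrt2}\Big),
\qquad
q_p(y)=\frac12\Big(1+(1-2p)\frac{y}{\sqrt2}\Big)\quad(y=\pm1).
\]
Then $\sigma_0^{\otimes n}$ is the target, and $\sigma_p^{\otimes n}$ has fidelity $(1-p)^n$ with it. Measuring $X$ or $Y$ on $\sigma_p$ gives an outcome with law $q_p$, and measuring $Z$ gives a fair coin. Put $Q_p=q_p^{\otimes n}$. If $\rho$ is a mixture of states $\sigma_p^{\otimes n}$, one sample $y$ from the same mixture of the $Q_p$ simulates any adaptive Pauli measurement of one copy. When qubit $j$ is measured, answer $y_j$ for $X$ or $Y$, and a fresh coin for $Z$.

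\emph{Expansion in $p$.} We have $q_p=q_0\cdot(1+pg)$ with $g(y)=-y/(\sqrt2\,q_0(y))$. Under $q_0$, the function $g$ has mean $0$ and second moment $4$. Therefore
\[
Q_p=\sum_{r=0}^np^rG_r,\qquad G_r(y)=Q_0(y)\sum_{|J|=r}\ \prod_{j\in J}g(y_j).
\]
The products are orthogonal under $Q_0$. By Cauchy--Schwarz, $\|G_r\|_1\le\big(\binom nr4^r\big)^{1/2}\le(2\sqrt n)^r$.

\emph{Two mixtures.} Fix an integer $d\ge1$. For $R>1$ and $1\le j\le d$, set
\[
p_j=\frac{R^j}n,\qquad w_j=\prod_{1\le l\le d,\ l\ne j}\frac1{1-R^{\,j-l}} .
\]
The $w_j$ are the Lagrange weights for evaluation at $0$ from the nodes $p_j$. Hence $\sum_jw_j=1$, and $\sum_jw_jp_j^r=0$ for $0<r<d$. Write $w_j=w_j^+-w_j^-$ for the positive and negative parts, and put $W=\sum_jw_j^+=1+\sum_jw_j^-$. As $R\to\infty$, we have $w_1\to1$ and $w_j\to0$ for $j\ge2$, so $W\to1$. Fix $R$, depending only on $d$ and $\epsilon$, such that $1/W-e^{-R}>2\epsilon$. For $n\ge R^d$ define the states
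\[
\rho_0=\frac1W\Big(\sigma_0^{\otimes n}+\sum_jw_j^-\sigma_{p_j}^{\otimes n}\Big),
\qquad
\rho_1=\frac1W\sum_jw_j^+\sigma_{p_j}^{\otimes n}.
\]
The fidelity of $\rho_0$ is at least $1/W$, and that of $\rho_1$ is at most $(1-R/n)^n\le e^{-R}$. These differ by more than $2\epsilon$. The procedure's outputs on the two states must therefore be at total variation distance at least $1/3$.

On the other hand, the terms with $r<d$ cancel in the difference of the two classical mixtures. Their $\ell_1$ distance is
\[
\frac1W\Big\|Q_0-\sum_jw_jQ_{p_j}\Big\|_1
\le\sum_j|w_j|\sum_{r=d}^n\Big(\frac{2R^d}{\sqrt n}\Big)^r
=\mathcal O_{d,\epsilon}\big(n^{-d/2}\big).
\]
Taking $T$ independent samples multiplies this distance by at most $T$. Hence $T=\Omega_{d,\epsilon}(n^{d/2})$, and $d$ was arbitrary.
\end{proof}

\end{document}
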